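# The Label Complexity of Active DPO with Autoregressive Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning for direct preference optimization (DPO) has been analyzed by freezing all but the last layer of a language model and treating the result as logistic regression in $d$ dimensions. This reduction needs one softmax over whole responses. A language model has one softmax per token, and its normalizers do not cancel. We determine how many preference labels are needed to estimate all logits in a pool of comparisons under the token-level model. For responses of length $L$ and parameters of norm at most one, the best rule for selecting from the pool needs $\exp(\Theta(\log d\log L))$ labels in the worst case. For parameters of norm $O(\log d)$, it needs $\exp(\Omega(d))$. A learner that may also generate responses does much better. With bounded rewards and long responses, its label complexity is $\exp((1+o(1))\sqrt{2\log d\log L})$. We also give a polynomial-time algorithm whose error after $n$ labels is the optimal $\tilde O(\sqrt{d/n})$ once $n$ is polynomially large. It decodes responses greedily by the D-optimal criterion.

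## 1 Introduction

*Direct preference optimization (DPO)* (Rafailov et al., 2023) fits a language model to labeled comparisons of responses. Labels are expensive, and several works choose comparisons for reward learning by optimal design (Das et al., 2024; Mukherjee et al., 2024; Scheid et al., 2024). Kveton et al. (2025) brought this approach to DPO. They linearize the policy at its last layer and select comparisons from a pool by a greedy D-optimal design. With $d$ parameters and $n$ labels, they bound the largest logit error in the pool by $\tilde O(d/\sqrt n)$.

Their analysis models the last layer as a single softmax over complete responses. Two responses then share a normalizer, and the DPO logit is linear in the parameter. In a language model, the last layer is applied at every token. Once two responses diverge, each has its own normalizers, and the logit is a difference of convex functions. We ask what active DPO costs in this model. The answer depends on whether the learner can only select responses or can also write them.

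Our results are:

1. **Selection is superpolynomially expensive.** With parameters in the unit ball, error $\varepsilon$ takes $\varepsilon^{-2}\binom{d+k}{k}^{\Theta(1)}$ labels, up to the logarithm of the pool size. Here $k\approx\log(\beta L/\varepsilon)$ and $\beta$ is the DPO regularizer. At radius $4\log d$, the cost is exponential in $d$. The lower bounds cover every adaptive rule and every estimator (Theorem 4).
2. **Generation restores the parametric rate.** A polynomial-time algorithm needs $\tilde O(d/\varepsilon^2)$ labels, plus polynomial terms of lower order in $1/\varepsilon$. It needs no coverage or diversity assumption (Theorem 5).
3. **The cost of length under generation has a sharp exponent.** With bounded rewards and long responses, it is $\exp((1+o(1))\sqrt{2\log d\log L})$. We prove both directions (Theorem 3).

Sections 2 and 3 define the problem, Section 4 gives the algorithms, and Section 5 states the bounds. Proofs are in Appendix A and related work is in Appendix B.

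## 2 Background

Throughout, $d\ge2$, and $c,C>0$ are absolute constants whose values may change. We write $\|v\|_H^2=v^\top Hv$ and $\mu(z)=1/(1+e^{-z})$.

### 2.1 Autoregressive Policies

A response is a string of $L$ tokens from a finite vocabulary. A *state* $s$ is a prompt followed by at most $L$ tokens, and it is *terminal* if it has $L$. The learner can evaluate a positive reference policy $\pi_0(a\mid s)$ and features $\phi(s,a)\in\mathbb R^d$. Training the last layer gives the policies $\pi(a\mid s;\theta)=\pi_0(a\mid s)e^{\ell(s,a;\theta)}$, where

$$\ell(s,a;\theta)=\phi(s,a)^\top\theta-\log\sum_b\pi_0(b\mid s)\,e^{\phi(s,b)^\top\theta}.$$

For example, a linear head on a hidden state $h(s)$ has $\phi(s,a)=e_a\otimes h(s)$.

### 2.2 Direct Preference Optimization

Suppose that response $y=(a_1,\dots,a_L)$ to prompt $x$ emits $a_t$ in state $s_t$. Its implicit reward is

$$r(x,y;\theta)=\beta\log\frac{\pi(y\mid x;\theta)}{\pi_0(y\mid x)}=\beta\sum_{t=1}^L\ell(s_t,a_t;\theta).$$

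The *logit* of the comparison $(x,y,y')$ is $f(x,y,y';\theta)=r(x,y;\theta)-r(x,y';\theta)$. We assume that the DPO model is correct. That is, for an unknown $\theta_*$, each label independently prefers $y$ with probability $\mu(f(x,y,y';\theta_*))$.

## 3 Setting

The input is an unlabeled pool of $N$ comparisons $(x_i,y_{i,1},y_{i,2})$, with logits $f_i(\theta)$. We study two adaptive protocols.

**Selection.** Each label is requested on a comparison in the pool.

**Generation.** Each label is requested on a pool prompt and any two responses.

In both protocols, a comparison can be labeled repeatedly. Our lower bounds therefore also apply when each comparison is labeled at most once, even if the pool contains many copies of it.

**Objective.** As in Kveton et al. (2025), the loss of an output $\theta\in\mathbb R^d$ is the *maximum logit error*

$$\mathcal E(\theta,\theta_*)=\max_{i\in[N]}|f_i(\theta)-f_i(\theta_*)|.$$

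A learner *succeeds* if $\mathcal E\le\varepsilon$ with probability at least $1-\delta$ for every $\theta_*$ allowed by the assumptions. We take $\varepsilon\le1/100$ and $\delta\le1/4$. All lower bounds are for $\delta=1/4$.

## 4 Algorithms

Both algorithms use an ellipsoid $E=\{\theta:\|\theta-\hat\theta\|_H\le1\}$ that contains $\theta_*$. We abbreviate $|v|=\|v\|_{H^{-1}}$ for vectors $v$. The first algorithm expands the logits in a power series on $E$. The second shrinks $E$ beforehand, so that fewer terms matter.

### 4.1 Selection with Lifted Features

**Lemma 1.** *Let $\tau\le1/2$ and $q=5\tau/3$. Suppose that every nonterminal state $s$ on a pool response has a vector $\bar\phi_s$ with $|\phi(s,a)-\bar\phi_s|\le\tau$ for all $a$. Then there are symmetric tensors $T_{ij}$ such that, for $\|\xi\|_2\le1$,*

$$f_i(\hat\theta+H^{-1/2}\xi)=f_i(\hat\theta)+\sum_{j\ge1}\langle T_{ij},\xi^{\otimes j}\rangle,\qquad\|T_{ij}\|_F\le6\beta Lq^j.$$

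See Appendix A.1 for the proof. Define the lifted feature $w_i=(2jT_{ij})_{j\ge1}$ and the lifted parameter $\psi(\xi)=(\xi^{\otimes j}/(2j))_{j\ge1}$. The series equals $\langle w_i,\psi(\xi)\rangle$, and $\|\psi(\xi)\|\le1$. Algorithm 1 runs a greedy D-optimal design on these features.

**Algorithm 1: Lift**

1. Set $M\gets\varepsilon^2I$ and $\mathcal S\gets\emptyset$.
2. While $\max_i\langle w_i,M^{-1}w_i\rangle>7$, add a maximizer $i$ to $\mathcal S$ and set $M\gets M+w_iw_i^\top$.
3. Label each $j\in\mathcal S$ exactly $n_0=20\lceil C\varepsilon^{-2}\log(N/\delta)\rceil$ times. Let $W_j$ be the number of wins of $y_{j,1}$, clipped to $[n_0/20,\,19n_0/20]$.
4. Set $z_j\gets\sum_{l=1}^{W_j}1/l-\sum_{l=1}^{n_0-W_j}1/l$.
5. Set $\hat f_i\gets f_i(\hat\theta)+\sum_{j\in\mathcal S}\langle w_j,M^{-1}w_i\rangle\,(z_j-f_j(\hat\theta))$.
6. Output a minimizer of $\max_i|f_i(\theta)-\hat f_i|$ over $\theta\in E$.

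Line 4 estimates a logit with exponentially small bias. This matters because line 5 adds many such estimates.

### 4.2 Generation by Greedy Decoding

To shrink $E$, we need a comparison whose logit is uncertain and nearly linear on $E$. With expectations under $\pi(\cdot\mid s;\hat\theta)$, define the score, its variance, and its width by

$$g(s,a)=\phi(s,a)-\mathbb E_b\phi(s,b),\qquad\sigma^2(s)=\mathbb E_a|g(s,a)|^2,\qquad\omega(s)=\max_a|g(s,a)|.$$

The *greedy pair* from a nonterminal state $s$ has two branches. Step 1 starts them with the tokens $a,a'$ that maximize $|g(s,a)-g(s,a')|$. Later steps extend the first branch to a terminal state, one token at a time, and then do the same for the second.

Let $v_j$ be the sum of scores on the first branch minus that on the second, after step $j$. Each token is chosen to maximize $|v_j|$, or equivalently $\det(H+v_jv_j^\top)$. Scores have mean zero. Hence, if step $j\ge2$ extends the state $s_j$, then

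$$|v_j|^2\ge|v_{j-1}|^2+\sigma^2(s_j).\tag{1}$$

The variances $\sigma^2$ control the nonlinearity of the logit. So (1) says that the nonlinear part is at most the square of the uncertainty in the linear part.

Fix $\tau\le1/2$. Call $s$ *uncertain* if its greedy pair ends with $|v_j|\ge\tau$, and *certain* otherwise. Terminal states are certain.

**Lemma 2.** *Suppose that $s$ is uncertain and that all later states on its greedy pair are certain. Then we can construct, in polynomial time and without labels, a comparison of two responses through $s$ and a vector $v$ such that $|v|\ge\tau$ and*

$$|f(\theta)-f(\hat\theta)-\beta v^\top(\theta-\hat\theta)|\le38\beta\tau^2\quad\text{for all }\theta\in E.$$

*Here $f$ is the logit of the comparison and $v$ is the difference of the two score sums.*

See Appendix A.2 for the proof. We call this comparison a *probe*. In Algorithm 2, $B$ is a bound on $\|\theta_*\|_2$.

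**Algorithm 2: Probe**

1. Set $\hat\theta\gets0$ and $H\gets I/B^2$.
2. If all states on the pool responses are certain, run Lift and stop. Otherwise, pick an uncertain one, $s$.
3. While a later state on the greedy pair from $s$ is uncertain, move $s$ to that state.
4. Construct the probe at $s$. Use labels to estimate its logit by $\hat f$, with error at most $\beta\tau/(6\sqrt d)$.
5. Set $z\gets(\hat f-f(\hat\theta))/\beta$, apply the following two updates simultaneously, and return to line 2:
$$\hat\theta\gets\hat\theta+\frac{z\,H^{-1}v}{|v|^2},\qquad H\gets\Big(1-\frac1d\Big)H+\frac{8vv^\top}{|v|^2}.$$

Line 3 makes at most $L$ moves, because each one lengthens the prefix. When rewards are bounded, line 4 labels the probe repeatedly. Otherwise it uses a chain of intermediate responses (Appendix A.5).

## 5 Analysis

**Assumption 1 (Boundedness).** *We have $\|\phi(s,a)\|_2\le1/2$, $\beta\in(0,1]$, and $\|\theta_*\|_2\le B$ for a known $B\ge1$. The pool logits satisfy $|f_i(\theta_*)|\le2$.*

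This assumption is always in force. For $B=1$, it is the token-level form of the boundedness assumption of Kveton et al. (2025). The next assumption is used only where stated.

**Assumption 2 (Bounded rewards).** *For a known $R$, $|f(x_i,y,y';\theta_*)|\le R$ for all $i,y,y'$.*

### 5.1 Main Result

Set $\beta=B=1$, $\varepsilon=1/100$, and $\delta=1/4$. Let $n_{\rm sel}$ and $n_{\rm gen}$ be the smallest label budgets that suffice for success in the two protocols. The worst case is over vocabularies, features, reference policies, and pools of at most $e^d$ comparisons.

**Theorem 3.** *Let $d\to\infty$, with $L\ge30$ and $\log L=d^{o(1)}$.*

*(a) We have*
$$n_{\rm sel}=\exp(\Theta(\log d\log L)),\qquad n_{\rm gen}\le\mathrm{poly}(d,L).$$

*(b) Under Assumption 2 with $R=2$, if $\log L/\log d\to\infty$, then*
$$n_{\rm gen}=\exp\Big((1+o(1))\sqrt{2\log d\log L}\Big),\qquad n_{\rm sel}\ge\exp\Big(\frac{c\log d\log L}{\log\log L}\Big).$$

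We derive this from three finite-sample results. The first concerns selection.

**Theorem 4.** *In (a) and (b), let $B=1$, $k=\lceil\log(\beta L/\varepsilon)\rceil$, and $D=\binom{d+k}{k}$, and suppose that $9\le k\le L$.*

*(a) Selection succeeds on every pool with $D^C\varepsilon^{-2}\log(N/\delta)$ labels.*

*(b) There is a pool with $D^{1/64}/2\le N\le d^k$ on which selection needs $N/(243\varepsilon^2)$ labels.*

*(c) If $\beta=1$, $B=4\log d$, and $L=d^2+1$, there is a pool on which selection needs $ce^{d/20}$ labels.*

*The lower bounds use two tokens. They hold even if the learner only has to name the better response in all pool comparisons with $|f_i(\theta_*)|>2\varepsilon$.*

The second is the upper bound for generation. Here $\tilde O$ hides polylogarithmic factors in $d,L,B,1/\varepsilon,1/\delta$.

**Theorem 5.** *Let $\Lambda=e^R$ under Assumption 2, and $\Lambda=L^5e^{8\beta B}$ otherwise. For every integer $k\ge1$, Probe with a suitable $\tau$ succeeds with*

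$$\tilde O\left(\binom{d+k}{k}\frac{\log(N/\delta)}{\varepsilon^2}+\frac{\Lambda}{\beta^2}\Big[d^3+d^2\Big(\frac{\beta L}{\varepsilon}\Big)^{2/(k+1)}\Big]\right)$$

*labels. For $k=1$, it can be implemented with a number of real-arithmetic operations polynomial in $d$, $L$, $N$, the vocabulary size, and this label bound.*

The third gives lower bounds for generation.

**Theorem 6.** *Let $\beta=B=1$ and $L\ge3$, and impose Assumption 2 with $R=2$.*

*(a) On some pool with $N\le d^2$, the number of labels that generation needs is at least*
$$c\Big(\frac d{\varepsilon^2}+\frac1{\log^2d}\min\Big\{\frac{dL}\varepsilon,\frac{d^2}{\varepsilon^2}\Big\}\Big).$$

*(b) Let $m\ge3$ be odd and $L\ge2d$. Suppose that*
$$\nu_1=d\,(Cm^2\log d/d)^m\quad\text{and}\quad\nu_2=32m^2(d\varepsilon/L)^{1/m}$$
*are at most $1/16$. On some pool with $N=d^{2m}$, selection needs $c/(\varepsilon^2\nu_1^2)$ labels and generation needs $c/(\varepsilon^2\nu_1^2+\nu_2)$ labels.*

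*Proof of Theorem 3.* In Theorem 4, $k=\Theta(\log L)=d^{o(1)}$, so $D=d^{\Theta(k)}$. Together with Theorem 5 for $k=1$, this gives (a).

For (b), write $L=d^\alpha$. Theorem 5 with $k=\lceil\sqrt{2\alpha}\rceil$ gives $n_{\rm gen}\le d^{\sqrt{2\alpha}+O(1)}$. In Theorem 6(b), take an odd $m$ within one of $\sqrt{\alpha/2}$. Then $m\to\infty$ and $m=d^{o(1)}$, so both $\nu_1^2$ and $\nu_2$ equal $d^{-(1+o(1))\sqrt{2\alpha}}$. This gives the matching lower bound.

Finally, take an odd $m\sim\log L/(6\log\log L)$. Then $\nu_2\to0$ and $\nu_1=d^{-(1-o(1))m}$, which gives the bound on $n_{\rm sel}$. All pools used have size at most $e^d$ for large $d$. ∎

### 5.2 Discussion

On the pool in Theorem 4(b), no selection rule beats labeling every comparison separately by more than a factor $O(\log N)$. The reason is that the normalizers of two responses can cancel to a high order. The remaining logit is essentially $\tanh(x^\top\theta/4)^m$ for a unit vector $x$, and it is visible only when $\theta$ is aligned with $x$. Generation lets the learner break this cancellation.

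For $k=1$ and constant $\beta,R$, Theorem 5 reads

$$\tilde O\big(d\,\varepsilon^{-2}\log(N/\delta)+d^2L/\varepsilon+d^3\big).$$

The first term is optimal up to logarithms by Theorem 6(a). The second is within a factor $\tilde O(d)$ of optimal when $L\le d/\varepsilon$. In particular, at constant accuracy and $L\le d$, every learner needs $\tilde\Omega(dL)$ labels in the worst case. So the length of responses matters well before the asymptotic regime of Theorem 3(b).

The lower bounds concern the largest error on an arbitrary pool, whose responses need not come from $\pi_0$. They do not show that the average error is hard to control.

## 6 Conclusions

A $d$-dimensional design does not describe active DPO with a token-level last layer. Selection has superpolynomial label complexity, while generation recovers the parametric rate at a polynomial cost.

Our results are theoretical and assume a correct model, and the upper bounds use repeated labels. We leave open the complexity of selection for general $B$, the factor $d$ and the term $d^3$ above, and the exact complexity of generation with unbounded rewards.

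## A Proofs and Supporting Lemmas

### A.1 Proof of Lemma 1

For a series $F(\xi)=\sum_j\langle T_j,\xi^{\otimes j}\rangle$ with symmetric coefficients, let $\|F\|_*=\sum_jq^{-j}\|T_j\|_F$. This norm is submultiplicative, because Frobenius norms multiply under tensor products and symmetrization does not increase them. Since $q<1$, it also bounds $|F|$ on the unit ball.

Fix $s$ and let $x_a=H^{-1/2}(\phi(s,a)-\bar\phi_s)$. Then

$$\ell(s,a;\hat\theta+H^{-1/2}\xi)-\ell(s,a;\hat\theta)=x_a^\top\xi-\log(1+Z(\xi)),$$

where $Z(\xi)=\mathbb E_{b\sim\pi(\cdot\mid s;\hat\theta)}e^{x_b^\top\xi}-1$. We have $\|x_a^\top\xi\|_*\le0.6$ and $\|Z\|_*\le e^{0.6}-1<0.83$. The series of the logarithm gives $\|\log(1+Z)\|_*\le-\log0.17<2$. A logit is $\beta$ times a signed sum over $2L$ tokens, so its increment has norm at most $6\beta L$. ∎

### A.2 Proof of Lemma 2

For every state,

$$\ell(s,a;\theta)=\ell(s,a;\hat\theta)+g(s,a)^\top(\theta-\hat\theta)-K_s(\theta),\tag{2}$$

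where $K_s(\theta)=\log\mathbb E_be^{g(s,b)^\top(\theta-\hat\theta)}$. Suppose that $\theta\in E$ and $\omega(s)\le1$. Jensen's inequality and $e^t\le1+t+t^2$ for $|t|\le1$ give

$$0\le K_s(\theta)\le\sigma^2(s).\tag{3}$$

On the greedy pair from any state $s$, we have $\omega(s)\le|v_1|$, because $g(s,a)=\mathbb E_b[g(s,a)-g(s,b)]$. By (1), certain nonterminal states therefore have $\omega<\tau$. For $j\ge2$, the greedy choice and the triangle inequality give $\omega(s_j)\le|v_j|+|v_{j-1}|\le2|v_j|$.

**Completing a certain state.** Let $s'$ be certain and nonterminal. Complete it by the first branch of its own greedy pair, which ends at some step $j$. The score sum of this branch is $v_j+g(s',a')$, whose norm is at most $2\tau$. All its states have $\omega\le2\tau\le1$. By (1) and (3), its terms $K$ sum to at most

$$\sigma^2(s')+|v_j|^2-|v_1|^2\le\tau^2.$$

**The probe.** Stop the greedy pair from $s$ at the first step $j$ with $|v_j|\ge5\tau$, or at its end if there is no such step. Both branches are then in certain states. Complete them as above, and let $v$ be the resulting difference of score sums.

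If the threshold was reached, then $|v|\ge5\tau-4\tau=\tau$. Otherwise nothing was appended, and $|v|\ge\tau$ because $s$ is uncertain.

Now sum (2) along both responses. The common prefix cancels, and so does $K_s$. If $j\ge2$, then $|v_j|\le5\tau+\omega(s_j)\le6\tau$, so steps $2,\dots,j$ contribute at most $36\tau^2$ by (1) and (3). The two completions contribute at most $2\tau^2$. ∎

### A.3 Two Supporting Lemmas

**Lemma 7.** *Suppose that $\theta_*\in E$, that the hypothesis of Lemma 1 holds, and that $k\ge1$ satisfies $432(k+1)\beta Lq^{k+1}\le\varepsilon$. Then Lift selects*
$$J\le C\binom{d+k}{k}\log(2+\beta L/\varepsilon)$$
*comparisons, and its error is at most $C\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Let $U$ be the subspace of symmetric tensors of degrees $1,\dots,k$. Its dimension $D$ is at most $\binom{d+k}{k}$. Since $q\le5/6$, Lemma 1 gives

$$\operatorname{dist}(w_i,U)\le12\beta L\sum_{j>k}jq^j\le432(k+1)\beta Lq^{k+1}\le\varepsilon.$$

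Similarly, $\|w_i\|\le w_{\max}:=432\beta L$.

**Size of the design.** Work in the finite-dimensional span of $U$ and the $w_i$. Each selection multiplies $\det(M/\varepsilon^2)$ by more than $8$. This determinant is at most the product of the determinants of its diagonal blocks on $U$ and $U^\perp$. Bounding each through its trace gives

$$8^J\le\Big(1+\frac{Jw_{\max}^2}{D\varepsilon^2}\Big)^De^J.$$

For $t=J/D$, this implies $e^t\le1+tw_{\max}^2/\varepsilon^2\le2e^{t/2}(1+w_{\max}^2/\varepsilon^2)$. The bound on $J$ follows. Also $J\le N$, because a selected index has $\langle w_i,M^{-1}w_i\rangle\le1$ afterwards.

**One logit.** Let $W\sim\mathrm{Bin}(n_0,p)$ with $p=\mu(f_j(\theta_*))\in[0.11,0.89]$. The identity $\sum_{l\le W}1/l=\int_0^1\frac{1-t^W}{1-t}\,dt$ gives

$$\mathbb E\sum_{l\le W}\frac1l=\sum_{l\le n_0}\frac{1-(1-p)^l}{l}.$$

Without clipping, the mean of $z_j$ is therefore $\sum_{l\le n_0}(p^l-(1-p)^l)/l$. This is within $Ce^{-cn_0}$ of $\log(p/(1-p))=f_j(\theta_*)$. Clipping has probability at most $2e^{-cn_0}$ and changes $z_j$ by $O(\log n_0)$, so the bias remains at most $Ce^{-cn_0}$. After clipping, one label changes $z_j$ by at most $40/n_0$.

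**All logits.** Let $\alpha_{ij}=\langle w_j,M^{-1}w_i\rangle$. By the definition of $M$ and the stopping rule,

$$w_i=\sum_{j\in\mathcal S}\alpha_{ij}w_j+\varepsilon^2M^{-1}w_i,\qquad\sum_{j\in\mathcal S}\alpha_{ij}^2+\varepsilon^2\|M^{-1}w_i\|^2\le7.$$

If $\psi_*$ is the lifted parameter of $\theta_*$, then

$$\hat f_i-f_i(\theta_*)=\sum_{j\in\mathcal S}\alpha_{ij}(z_j-f_j(\theta_*))-\langle\varepsilon^2M^{-1}w_i,\psi_*\rangle.\tag{4}$$

The last term is at most $\sqrt7\varepsilon$ in absolute value. The mean of the sum is at most $C\sqrt Ne^{-cn_0}\le\varepsilon$ in absolute value. By McDiarmid's inequality, the sum deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-cn_0\varepsilon^2}\le\delta/N$. A union bound controls all $\hat f_i$. Since $\theta_*\in E$, line 6 at most doubles the error. ∎

We remove the factor $C$ from the error by running Lift with $\varepsilon/C$ in place of $\varepsilon$.

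**Lemma 8.** *Let $\theta_0,\dots,\theta_N$ be parameters. Suppose that the logit $f$ of every permitted comparison satisfies*
$$\frac1N\sum_{j=1}^N(f(\theta_j)-f(\theta_0))^2\le\Delta.$$
*Suppose also that, for each $j\ge1$, some event determined by the learner's output has probabilities under $\theta_0$ and $\theta_j$ that differ by at least $1/4$. Then the learner's budget is $n\ge1/\Delta$.*

*Proof.* The KL divergence between labels with logits $z$ and $z'$ is at most $(z-z')^2/8$. Let $P_j$ be the law of the interaction under $\theta_j$. The chain rule gives $N^{-1}\sum_j\mathrm{KL}(P_0\|P_j)\le n\Delta/8$. By Pinsker's inequality, each divergence is at least $1/8$. ∎

A successful learner meets the second condition whenever all the parameters are allowed and $\mathcal E(\theta_j,\theta_0)>2\varepsilon$ for $j\ge1$.

We also use the standard bound for independent uniform unit vectors in $\mathbb R^d$,

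$$\mathbb P(|x^\top x'|>\eta)\le2e^{-d\eta^2/2}.\tag{5}$$

In the constructions below, each prompt is identified with the vectors that define its features.

### A.4 Proof of Theorem 4

**Part (a).** Run Lift with $\hat\theta=0$ and $H=I$. Lemma 1 applies with $\bar\phi_s=0$ and $q=5/6$. Lemma 7 then applies with degree $Ck$ for a large integer $C$. Every monomial of degree at most $Ck$ is a product of $C$ monomials of degree at most $k$, so

$$\binom{d+Ck}{Ck}\le\binom{d+k}{k}^C.\tag{6}$$

The logarithmic factor in $J$ is $O(k)=O(D)$, and the claim follows.

**The hard comparison.** Fix an odd integer $m$. The even polynomials

$$(z+1)^{2m}\pm(z^2-1)^m+(z-1)^{2m}$$

can be written as $P_\pm(z^2)$. Both $P_\pm$ have degree $m$, a nonzero constant term, and $P_\pm(1)=4^m$. With $t=(z-1)/(z+1)$,

$$P_\pm(z^2)=(z+1)^{2m}(1\pm t^m+t^{2m}).$$

Every zero has $|t|=1$, so $z$ is purely imaginary. Hence all roots of $P_\pm$ are negative, and

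$$4^{-m}P_\pm(w)=\prod_{l=1}^m(1-p_l^\pm+p_l^\pm w)\quad\text{for some }p_l^\pm\in(0,1).$$

Take the vocabulary $\{0,1\}$, a unit vector $x$, and $\rho=\lfloor(L-1)/m\rfloor$. The two responses are $00\cdots0$ and $10\cdots0$. In the $\rho m$ states that follow the first token of either response, set $\phi(s,1)=-\phi(s,0)=x/2$. All other features are zero. If $\pi_0(1\mid s)=p$ in one of these states, then

$$\ell(s,0;\theta)=-\log(1-p+pe^{x^\top\theta}).$$

Let $p$ cycle through the $p_l^-$ on the first response and through the $p_l^+$ on the second. Substituting $z=e^{x^\top\theta/2}$ shows that the logit is exactly

$$f_x(\theta)=\beta\rho\,G\big(\tanh(x^\top\theta/4)^m\big),\qquad G(v)=\log\frac{1+v+v^2}{1-v+v^2}.\tag{7}$$

Since $G(v)=2\operatorname{artanh}(v/(1+v^2))$, the function $G$ is odd and $|v|\le|G(v)|\le\min\{3|v|,\log3\}$ on $[-1,1]$. Our pools contain one such comparison for each of the unit vectors $x_1,\dots,x_N$, and we take $\theta_0=0$.

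**Part (b).** Let $l=\lfloor k/8\rfloor$ and $m=2l+1$. Then $3\le m\le k/4+1\le L/2$, so $\rho\ge L/(2m)$. Moreover,

$$6m\tanh(1/4)^{-m}\le e^{2.41m}\le e^{k-1}\le\beta L/\varepsilon.$$

So some $\gamma\in(0,1]$ satisfies $\beta\rho\tanh(\gamma/4)^m=3\varepsilon$. Set $\theta_j=\gamma x_j$.

On $(0,1/4]$, the derivative of $\log\tanh t$ with respect to $\log t$ is $2t/\sinh(2t)\ge1/2$. Hence $|\tanh(\gamma u/4)|\le|u|^{1/2}\tanh(\gamma/4)$ for $|u|\le1$. By (7),

$$f_j(\theta_j)\ge3\varepsilon,\qquad f_i(\theta_j)^2\le81\varepsilon^2(x_i^\top x_j)^{2l}.$$

In particular, Assumption 1 holds.

For independent uniform unit vectors, $\mathbb E(x^\top x')^{2l}=1/Q$, where

$$d^l\ge Q=\prod_{j=0}^{l-1}\frac{d+2j}{2j+1}\ge\prod_{j=1}^l\Big(1+\frac d{4j}\Big)\ge\binom{d+l}{l}^{1/4}\ge D^{1/64}.$$

The last step uses $k\le16l$ and (6). Draw $\lceil Q\rceil$ such vectors. By Markov's inequality, each satisfies $\sum_{j\ne i}(x_i^\top x_j)^{2l}\le2$ with probability at least $1/2$. For some draw, $N\ge Q/2$ vectors satisfy this, and we keep only those. Lemma 8 applies with $\Delta=243\varepsilon^2/N$.

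**Part (c).** Let $m$ be the odd element of $\{d^2-1,d^2\}$, so that $\rho=1$. By (5), there are $N=\lfloor e^{d/20}\rfloor$ unit vectors with pairwise inner products in $[-1/2,1/2]$. Set $\theta_j=Bx_j$. By (7),

$$f_j(\theta_j)\ge\Big(\frac{d^2-1}{d^2+1}\Big)^m\ge e^{-8/3}>2\varepsilon,\qquad|f_i(\theta_j)|\le3\Big(\frac{d-1}{d+1}\Big)^m\le3e^{-d}\quad(i\ne j).$$

All pool logits are at most $\log3$ in absolute value. Lemma 8 applies with $\Delta=4/N+9e^{-2d}$.

**Naming the better response.** The logits in (7) are odd in $\theta$. Under $\theta_0$, the learner names some response in comparison $j$ with probability at least $1/2$. Choose the sign of $\theta_j$ so that this answer is wrong. A successful learner then gives it with probability at most $1/4$ under $\theta_j$. Lemma 8 applies with the same $\Delta$. ∎

### A.5 Proof of Theorem 5

Set

$$\tau=c\min\big\{(d\log(2+L/\varepsilon))^{-1/2},\ (\varepsilon/(\beta L))^{1/(k+1)}\big\}.$$

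For small $c$, we have $\tau\le1/(228\sqrt d)$, and the condition on $k$ in Lemma 7 holds.

**The ellipsoid keeps $\theta_*$.** Suppose that $\theta_*\in E$ and that line 4 attains its accuracy. By Lemma 2,

$$|v^\top(\theta_*-\hat\theta)-z|\le38\tau^2+\frac{\tau}{6\sqrt d}\le\eta|v|,\qquad\eta=\frac1{3\sqrt d}.$$

Let $\xi=H^{1/2}(\theta_*-\hat\theta)$ and $e=H^{-1/2}v/|v|$. The update of the center replaces $\xi$ by $\xi'=\xi-(z/|v|)e$. It changes only the component along the unit vector $e$, and $|e^\top\xi'|\le\eta$. So the squared distance of $\theta_*$ from the new center, in the new norm, is

$$(1-1/d)\|\xi'\|_2^2+8(e^\top\xi')^2\le1-1/d+9\eta^2=1.$$

**Number of probes.** Each update multiplies $\det H$ by $(1-1/d)^{d-1}(9-1/d)>2$. Since $\|v\|_2\le2L$ and $|v|\ge\tau$, induction gives $\operatorname{tr}H\le32dL^2/\tau^2$. Thus $\det H\le(32L^2/\tau^2)^d$, and the number of probes is at most

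$$T=d\log_2(32B^2L^2/\tau^2).$$

**Labels with bounded rewards.** By the multiplicative Chernoff bound, $Ce^R\zeta^{-2}\log(2/\delta')$ labels estimate a logit in $[-R,R]$ to accuracy $\zeta\le1$, with failure probability $\delta'$. Take $\zeta=\beta\tau/(6\sqrt d)$ and $\delta'=\delta/(2T)$. All probes together cost $\tilde O(e^Rd^2/(\beta\tau)^2)$ labels, which is the second term of the bound.

**Labels without bounded rewards.** Replace $\tau$ by $\tau/(2L)$. Since $\sum_a\pi_0(a\mid s)e^{\ell(s,a;\hat\theta)}=1$, every state has a token with $\ell\le0$ and a token with $\ell\ge0$. The *neutral completion* of a state takes the former when its running sum of $\ell(\cdot,\cdot;\hat\theta)$ is nonnegative, and the latter otherwise.

Form the neutral completion of every state after $s$ on the two responses of the probe. If one of them contains an uncertain state, move $s$ there and return to line 3. This also lengthens the prefix, so there are still at most $L$ moves.

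Otherwise, (2) and (3) show that $\ell$ differs between $\hat\theta$ and $\theta_*$ by at most $2\tau\le1/L$ at each token of these completions. We always have $|\ell(s,a;\theta_*)|\le B$. So the estimated running sum of a completion is at most $B+1$ in absolute value, and its true sum is at most $B+2$.

Order the completed responses by their starting states, moving backward along the first response of the probe and then forward along the second. This gives a chain of at most $2L$ responses whose ends are the two responses of the probe. Adjacent logits are at most $\beta(4B+4)\le8\beta B$ in absolute value, and they sum to the logit of the probe. Estimate each to accuracy $\zeta/(2L)$ with failure probability $\delta'/(2L)$. Together with the smaller $\tau$, this replaces $e^R$ by $\tilde O(L^5e^{8\beta B})$.

**The final design.** When the loop ends, $\omega(s)<\tau$ on all pool responses. Lemma 1 applies with $\bar\phi_s=\mathbb E_b\phi(s,b)$. Lemma 7, with fresh labels and failure probability $\delta/2$, gives the error guarantee and the first term of the bound.

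**Running time for $k=1$.** Each probe needs polynomially many greedy pairs. In Lift, keep only degrees one and two of $w_i$. These are computed from the gradient and Hessian of $f_i$, and the bound on $J$ is unchanged. The omitted terms are at most $C\beta L\tau^3\le C\varepsilon\tau$ on $E$. They add at most $C(1+\sqrt{7J})\varepsilon\tau\le C\varepsilon$ to (4).

In line 6, replace $f_i$ by its linearization at $\hat\theta$, which changes it by at most $C\beta L\tau^2\le C\varepsilon$ on $E$. The problem is now to minimize a convex $O(L)$-Lipschitz function of $\xi$ over the unit ball. Projected subgradient descent reaches accuracy $\varepsilon$ in $O(L^2/\varepsilon^2)$ steps. ∎

### A.6 Proof of Theorem 6

**Part (a).** For the first term, take $d$ prompts and two tokens. At the first token of prompt $i$, let the features be $\pm e_i/2$, and let all later features vanish. The pool responses differ in their first token. Lemma 8 with $\theta_0=0$ and $\theta_j=3\varepsilon e_j$ gives $n\ge d/(9\varepsilon^2)$.

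In the remaining constructions, each prompt has a distinguished response, its *spine*. Features vanish at the initial state and at all states off the spine. The pool compares the spine with a response that leaves it at the first token and hence has reward zero.

For the second term, use (5) to choose $N=d^2$ unit vectors with $(x_i^\top x_j)^2\le C\log d/d$ for $i\ne j$. Let $\pi_0$ be uniform on two tokens, and let the spine alternate between them. Put $L'=2\lfloor(L-1)/2\rfloor$ and $\gamma^2=30\varepsilon/L'$. The $L'$ spine states after the first token have features $\pm\gamma x_i/2$, and any remaining state has zero features.

With $u=x_i^\top\theta$, the linear terms alternate in sign along the spine. Therefore

$$f_i(\theta)=-L'\log\cosh(\gamma u/2),\qquad|r(x_i,y;\theta)|\le\gamma|u|+L'\gamma^2u^2/8\quad\text{for every }y.$$

Take $\theta_0=0$ and $\theta_j=x_j$. All rewards lie in $[-1,1]$, and $|f_j(\theta_j)|\ge L'\gamma^2/12>2\varepsilon$. Lemma 8 applies with

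$$\Delta=C\Big(\frac{\varepsilon\log d}{dL}+\frac{\varepsilon^2\log^2d}{d^2}\Big).$$

The harder of the two pools proves (a).

**Part (b): one normalizer.** We use the $m$-point Gauss quadrature of a standard normal variable $Z$ (Szegő, 1975). It is a symmetric random variable $X$ with $m$ atoms in $[-2\sqrt m,2\sqrt m]$. One atom is $0$, because $m$ is odd. For every polynomial $P$,

$$\mathbb EP(Z)-\mathbb EP(X)=\frac{m!}{(2m)!}P^{(2m)}(t)\quad\text{for some real }t.$$

So the moments of order below $2m$ agree, the moment of order $2m$ differs by $m!$, and no even moment of $X$ exceeds that of $Z$. Summing the power series gives, for $|u|\le1$,

$$\frac{m!}{(2m)!}u^{2m}\le e^{u^2/2}-\mathbb Ee^{uX}\le u^{2m}.$$

Both $e^{u^2/2}$ and $\mathbb Ee^{uX}$ lie in $[1,2]$. Hence $\chi(u)=u^2/2-\log\mathbb Ee^{uX}$ satisfies

$$(4m)^{-m}u^{2m}\le\chi(u)\le u^{2m}.\tag{8}$$

**The pool.** Let $N=d^{2m}$. By (5) and a union bound, there are orthonormal bases $(x_{i,l})_{l=1}^{d-1}$ of $\mathbb R^{d-1}$, for $i=0,\dots,N$, such that vectors from different bases have squared inner product at most $\eta^2=Cm\log d/d$. Set

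$$\theta_j=(x_{j,1}/2,\ 1/2),\qquad j=0,\dots,N.$$

Let $\rho=\lfloor(L-1)/d\rfloor\ge L/(2d)$. By (8) and continuity, there is a $\gamma>0$ with

$$\rho\chi(\gamma/2)=4\varepsilon,\qquad m\gamma^2\le16m^2(4\varepsilon/\rho)^{1/m}\le\nu_2.$$

The tokens are the atoms of $X$. For prompt $i\in[N]$, the spine repeats the token $0$. After the first token, it passes through $\rho$ cycles of $d$ states. Any remaining state has zero features.

- In state $l\le d-1$ of a cycle, $\pi_0$ is the law of $X$ and $\phi(s,a)=(\gamma a\,x_{i,l},\,0)$.
- In the last state, $\pi_0(0\mid s)=1/2$ and $\phi(s,a)=(0,\,\lambda\mathbf 1\{a=0\})$. Here $\lambda\in(0,\gamma^2]$ solves $(1+e^{-\lambda/2})/2=e^{-\gamma^2/8}$.

All features have norm at most $2\sqrt m\gamma\le1/2$.

**The rewards.** Under $\theta_j$, put $u_l=\gamma x_{i,l}^\top x_{j,1}/2$. State $l$ contributes $\chi(u_l)-u_l^2/2$ to the reward of the spine, and the last state contributes $\gamma^2/8$. By orthonormality, $\sum_lu_l^2/2=\gamma^2/8$. The quadratic terms cancel in every cycle, and

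$$f_i(\theta_j)=\rho\sum_{l=1}^{d-1}\chi(u_l).$$

Thus $f_j(\theta_j)=4\varepsilon$. For $i\ne j$, (8) gives

$$0\le f_i(\theta_j)\le\rho d(\gamma\eta/2)^{2m}\le4\varepsilon d(4m\eta^2)^m\le4\varepsilon\nu_1.$$

In particular, $\mathcal E(\theta_j,\theta_0)>2\varepsilon$ for all $j\ge1$.

An arbitrary response follows the spine for some full cycles and part of another. It then takes at most one more token in a state with nonzero features. The full cycles contribute between $0$ and $f_i(\theta_j)$. The partial cycle contributes between $-\gamma^2/8$ and $0$. The token that leaves the spine contributes at most $2\sqrt m\gamma$ in absolute value. So every response $y$ to prompt $i$ satisfies

$$|r(x_i,y;\theta_j)|\le f_i(\theta_j)+3\sqrt{\nu_2}\le1.$$

This verifies both assumptions. It also shows that every generated comparison meets the first condition of Lemma 8 with

$$\Delta=C(\varepsilon^2/N+\varepsilon^2\nu_1^2+\nu_2).$$

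For comparisons in the pool, the term $\nu_2$ is absent. Since $1/N\le\nu_1^2$, both claims follow. ∎

## B Related Work

### B.1 Optimal Design for Preferences

The objective and the greedy D-optimal criterion for DPO come from Kveton et al. (2025), who list the restriction to log-linear policies as a limitation. Their bounds concern that model, and our results do not contradict them. Das et al. (2024), Mukherjee et al. (2024), Scheid et al. (2024), and Zhao and Jun (2026) also work with logits that are linear in the parameter. Several of these works aim to choose the better response for every prompt, and Theorem 4 covers that goal too. Han et al. (2026) optimize the distribution from which comparisons are sampled for DPO. We know of no earlier characterization of the worst-case cost of uniform logit estimation with token-level normalizers.

### B.2 Exploration with Autoregressive Policies

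The closest algorithmic work is by Foster et al. (2025). They learn autoregressive linear softmax policies in polynomial time, using reward queries and resets to prefixes, under token-level coverage. Their objective is the expected KL-regularized reward. The observation that regularization makes rollout errors second order is theirs, and (2) and (3) are a form of it. Our objective also covers responses that the learned policy almost never produces, and our bounds identify the dependence on $L$ for that objective.

Restarting from an uncertain state is common in planning with local access (Yin et al., 2022). Chen et al. (2025) use intermediate comparisons to avoid an exponential dependence on the reward range. Our ellipsoid update is a variant of the parallel cut (Bland et al., 1981).

### B.3 Techniques

Lifting an analytic function to a space of power series goes back at least to Shalev-Shwartz et al. (2011). The split of the log-determinant into a finite-dimensional part and a tail follows Vakili et al. (2021). Harmonic-number estimates of logarithms are classical, and Mason et al. (2022) proposed correcting the bias of logit estimates in experimental design.

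Lower bounds from high powers of a linear form appear in Huang et al. (2021), and Wu and Yang (2020) use Gauss quadrature for moment matching. Our constructions show that softmax normalizers alone can produce such powers. They also show that the lower-order terms can be kept small on every response that the learner might generate.
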